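# Limits of NPASA-type methods: the optimal uniform rate for strongly convex Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the local quadratic convergence of algorithms such as NPASA can be made independent of the problem. We consider programs with $\ell$ nonlinear equality constraints over a known convex set, with a strongly convex Lagrangian, a Lipschitz constraint Jacobian, and a bounded multiplier. A method may solve any convex subproblem in which the constraint values enter through a term of bounded slope and of curvature $O(e^{-2})$, where $e$ is the current error. The worst-case number of subproblems needed for accuracy $\varepsilon$, over all dimensions, has order
$$\min\Big\{\sqrt{\ell\log(1/\varepsilon)},\ \frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big\}.$$
For one constraint this is $\sqrt{\log(1/\varepsilon)}$, far above the $\log\log(1/\varepsilon)$ of quadratic convergence. The lower bound holds for randomized methods that see all derivatives, on problems over polyhedra whose linear independence and second-order constants are absolute. For deterministic methods that use first derivatives, it holds with quadratic data. The upper bound needs no constraint qualification.

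**Key words.** nonlinear programming, linearly constrained Lagrangian methods, lower bounds

**AMS subject classifications.** 90C30, 90C60, 65K05

## 1. Introduction

In this paper, we give matching lower and upper bounds for methods that solve
$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\in\Omega \tag{1.1}$$
through a sequence of Lagrangian subproblems. Here $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^\ell$, and $\Omega$ is closed and convex. The Nonlinear Polyhedral Active Set Algorithm (NPASA) of Diffenderfer and Hager [2, 3] is such a method for $\Omega=\{x:Ax\le b\}$. It keeps $\Omega$ in every subproblem and either penalizes or linearizes $h$.

Theorem 5.1 of [2] states that NPASA is quadratically convergent near a solution where the active constraint gradients are independent and a second-order condition holds. The discussion after Lemma 4.5 of [2] stresses that no rank condition is placed on the inactive rows of $A$. The neighborhood and the rate constant are left unspecified. We ask whether they can be bounded in terms of the constants in these hypotheses, for NPASA or for any redesign of it.

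They cannot, within the model of Section 2. With a strongly convex Lagrangian and controlled penalty growth, the best error that can be guaranteed after $K$ subproblems, over all dimensions, is
$$\exp\big(-\Theta(K^2/\ell+K\log K)\big).$$
The rate is superlinear, but it has no order above one, even when $\ell=1$.

Quadratic convergence of linearly constrained Lagrangian methods goes back to Robinson [12]; see also [5, 7]. Stabilized methods retain it without a constraint qualification [8, 16]. These theorems are local, with a neighborhood that depends on the problem. The closest bounds we know with explicit constants are linear rates. They include the prox-linear analysis in [4] and the dual cutting plane methods of Xu [17] and Usmanova et al. [14], which use roughly $\ell\log(1/\varepsilon)$ Lagrangian minimizations for convex constraints. Our algorithm needs at most a constant times the square root of that number of subproblems. We make no claim about the gradient evaluations spent inside them.

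Several ingredients are borrowed. The algorithm joins the elastic subproblem of Friedlander and Saunders [5] to cuts in the multiplier space, as in [14, 17]. The lower bounds use nested perturbations and hidden directions in the tradition of [10, 15], and a folded polyhedron like those of [1, 9].

Section 2 defines the model. Sections 3 and 4 present and analyze the algorithm. Section 5 proves the lower bounds, and Section 6 gives the main theorem and its consequences for NPASA.

### 1.1. Notation

Norms are Euclidean, gradients are rows, and $\mathbf e_i$ is a coordinate vector. The closed ball of radius $r$ about $x$ is $\mathcal B_r(x)$. We write
$$\mathcal L(x,\lambda)=f(x)+\lambda^\top h(x),\qquad h_x(y)=h(x)+\nabla h(x)(y-x).$$
For polyhedral $\Omega$, the matrix $A_{\mathcal A}$ consists of the rows active at the solution $x^*$. We use two abbreviations.

- **(LICQ)** The rows of $\nabla h(x^*)$ and $A_{\mathcal A}$ are linearly independent.
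- **(SCS)** Every active inequality has a positive multiplier.

## 2. Subproblem Model for Nonlinear Optimization

Fix $M\ge1$ and $\Lambda\ge2$. The class $\mathcal P_\ell$ consists of the problems (1.1), in any dimension, with $f,h\in\mathcal C^2$, $0\in\Omega$, and the following properties.

- **(A1)** $\nabla^2_{xx}\mathcal L(x,\lambda)\succeq\frac12I$ for $x\in\Omega$ and $\|\lambda\|\le\Lambda$.
- **(A2)** $\nabla h$ is $M$-Lipschitz on $\Omega$.
- **(A3)** There is a KKT pair $(x^*,\lambda^*)$ with $\|x^*\|\le1$ and $\|\lambda^*\|\le1$.

The origin serves as the starting point. For $x,y\in\Omega$, these assumptions give
$$\mathcal L(y,\lambda^*)\ge f(x^*)+\tfrac14\|y-x^*\|^2,\qquad \|h(y)-h_x(y)\|\le\tfrac M2\|y-x\|^2. \tag{2.1}$$

Our lower bounds use a much smaller class.

**Definition 2.1.** A problem in $\mathcal P_\ell$ is *regular* if $\Omega$ is a compact polyhedron, (LICQ) and (SCS) hold, and

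- **(R1)** $\|\nabla^2_{xx}\mathcal L(x,\lambda)-I\|\le\frac12$ for all $x$ and all $\|\lambda\|\le\Lambda$;
- **(R2)** for every $v\in\mathbb R^\ell$ there is $\xi$ with $A_{\mathcal A}\xi=0$, $\nabla h(x^*)\xi=v$, and $\|\xi\|\le2\|v\|$.

Condition (R1) implies (A1) and the strong second-order sufficient condition. Applying it to $\pm\lambda$ also gives (A2) with $M=1$.

**Definition 2.2.** A *call* is a proper closed convex function $\Psi(x,v)$ with domain $X\times\mathbb R^\ell$, where $X\subseteq\Omega$. For each $x\in X$, the function $\Psi(x,\cdot)$ must be differentiable, with $\|\nabla_v\Psi\|\le\Lambda$ and with $\nabla_v\Psi(x,\cdot)$ Lipschitz with a common constant $p$, the *curvature*. The *reply* is the minimizer $y$ of
$$\Phi(x)=f(x)+\Psi(x,h(x)),$$
together with the values and all existing derivatives of $f$ and $h$ at $y$.

The indicator of a point $x\in\Omega$ is a call, so evaluations are included. Linearized constraints, trust regions, and convex proximal terms can all be placed in $\Psi$.

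A *method* knows $\Omega$, chooses each call from the earlier replies $y_1,y_2,\dots$, and finally outputs a point. It is *first order* if it uses only values and first derivatives. For $\Gamma\ge1$, it is *$\Gamma$-admissible* if on every problem in $\mathcal P_\ell$ its $k$th call has curvature
$$p_k\le\Gamma/e_k^2,\qquad e_k=\min\{1,\|y_1-x^*\|,\dots,\|y_{k-1}-x^*\|\}. \tag{2.2}$$
Bounded penalties are a special case. A randomized method is a mixture of deterministic ones.

The next lemma is proved in Appendix A.

**Lemma 2.3.** *Assume (A1), and put $\lambda(x)=\nabla_v\Psi(x,h(x))$. Then $\Phi$ is strongly convex. A point $y\in X$ is its minimizer if and only if*
$$\big(-\nabla_x\mathcal L(y,\lambda(y)),\ \lambda(y)\big)\in\partial\Psi(y,h(y)). \tag{2.3}$$
*In that case $\|\lambda(x)-\lambda(y)\|^2\le2p\,(\Phi(x)-\Phi(y))$ for all $x\in X$.*

Some restriction like (2.2) is necessary, since a single large penalty gives any desired accuracy.

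**Lemma 2.4.** *For $\Psi(x,v)=\max_{\|\lambda\|\le1}\{\lambda^\top v-\|\lambda\|^2/(2p)\}$ and $X=\Omega$, the reply satisfies $\|y-x^*\|^2\le2/p$.*

*Proof.* We have $\mathcal L(y,\lambda^*)-1/(2p)\le\Phi(y)\le\Phi(x^*)=f(x^*)$. Now use (2.1). ∎

## 3. ELC: An Elastic Algorithm with Multiplier Cuts

Let $N$ be a norm on $\mathbb R^\ell$ with $\|v\|\le N(v)\le2\|v\|$. For $0<w\le1/(8M)$ and $\|\nu\|\le2$, define
$$S_\nu(x)=\arg\min\{\mathcal L(y,\nu)+wN(h_x(y)):y\in\Omega\}.$$
This is a call of curvature zero. If $\Omega$ and $N$ are polyhedral, one extra variable turns it into a smooth minimization over a polyhedron.

Each round of the algorithm either reduces a certified error bound $\rho$ or finds a cut that separates $\nu$ from $\lambda^*$.

**Algorithm 3.1 (ELC).** Choose $w$ and one of the rules P and C. Set $x=0$, $\rho=1$, $\nu=0$, $D=\mathcal B_2(0)$, and $\theta=256M^{3/2}\sqrt w$. Evaluate $h$ and $\nabla h$ at $x$. Then repeat the following round.

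1. Set $y=S_\nu(x)$. If $\|h(y)\|>5M\rho^2$, set $u=h(y)/\|h(y)\|$ and go to step 4.
2. Set $y'=S_\nu(y)$. If $\|h(y')\|>5M\|y'-y\|^2$, set $u=h(y')/\|h(y')\|$ and go to step 4.
3. *Accept.* Set $x\leftarrow y'$ and $\rho\leftarrow\theta\rho$, and end the round.
4. *Cut.*
   - Rule P: replace $\nu$ by the projection of $\nu+\frac w2u$ onto $\mathcal B_1(0)$.
   - Rule C: replace $D$ by $\{\lambda\in D:u^\top(\lambda-\nu)\ge0\}$, and then $\nu$ by the centroid of $D$.

## 4. Convergence Analysis for ELC

We first show that the tests in steps 1 and 2 are informative whichever way they turn out.

**Lemma 4.1.** *Let $x\in\Omega$, $y=S_\nu(x)$, and $\rho\ge\min\{\|x-x^*\|,\|y-x\|\}$. If $\|h(y)\|>5M\rho^2$, then $(\lambda^*-\nu)^\top h(y)\ge\frac w2\|h(y)\|$. Otherwise $\|y-x^*\|\le8\sqrt M\rho$.*

*Proof.* Compare the strongly convex objective of the subproblem at $y$ and at $x^*$. By the second part of (2.1),
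$$\mathcal L(y,\nu)+w\|h(y)\|-\tfrac{wM}2\|y-x\|^2+\tfrac14\|y-x^*\|^2\le f(x^*)+wM\|x-x^*\|^2.$$
Adding the first part of (2.1) gives
$$\tfrac12\|y-x^*\|^2+w\|h(y)\|\le(\lambda^*-\nu)^\top h(y)+wM\big(\|x-x^*\|^2+\tfrac12\|y-x\|^2\big).$$
Whichever of the two distances $\rho$ bounds, the last bracket is at most $\frac52\rho^2+2\|y-x^*\|^2$. Since $wM\le\frac18$,
$$\tfrac14\|y-x^*\|^2+w\|h(y)\|\le(\lambda^*-\nu)^\top h(y)+\tfrac52wM\rho^2.$$
The first claim follows. In the other case $\|\lambda^*-\nu\|\le3$ bounds the right side by $16M\rho^2$. ∎

**Lemma 4.2.** *If $y=S_\nu(x)$ and $y'=S_\nu(y)$, then $\|y'-y\|^2\le10wM\|y-x\|^2$.*

*Proof.* Put $s=\|y-x\|$ and $s'=\|y'-y\|$. Compare each of the two subproblem objectives at $y$ and $y'$, and add. This gives
$$\tfrac12s'^2\le2w\big(\|h_x(y')-h_y(y')\|+\|h(y)-h_x(y)\|\big)\le2wM(s^2+ss').$$
Using $4wMss'\le\frac12s'^2+8w^2M^2s^2$, we obtain $s'^2\le(8wM+16w^2M^2)s^2\le10wMs^2$. ∎

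**Theorem 4.3.** *There are $K_0=K_0(M)$ and an absolute constant $c>0$ with the following property. For $K\ge K_0$, ELC with suitable $w$ and rule makes at most $K$ calls and returns $x$ with*
$$\|x-x^*\|\le\exp\big(-c(K^2/\ell+K\ln K)\big)$$
*on every problem in $\mathcal P_\ell$.*

*Proof.* We claim that $\|x-x^*\|\le\rho$ throughout. This holds initially, and a cut changes neither $x$ nor $\rho$. In an accepted round, Lemma 4.1 gives $\|y-x\|\le9\sqrt M\rho$. Lemmas 4.1 and 4.2 then give
$$\|y'-x^*\|\le8\sqrt M\,\|y'-y\|\le72\sqrt{10}\,M^{3/2}\sqrt w\,\rho\le\theta\rho.$$

By Lemma 4.1, every cut satisfies $u^\top(\lambda^*-\nu)\ge w/2$. We count the cuts under each rule.

- Under rule P, each cut lowers $\|\nu-\lambda^*\|^2$ by at least $w^2/4$, as in the perceptron argument [11]. There are at most $4/w^2$ cuts.
- Under rule C, the set $D$ always contains $\mathcal B_{w/2}(\lambda^*)$. A halfspace through the centroid of a convex body retains at most the fraction $1-1/\mathrm e$ of its volume [6]. There are at most $3\ell\ln(4/w)$ cuts.

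Take $w=\min\{(24/K)^{1/2},\,4\exp(-K/(18\ell))\}$, with rule P if the first entry is smaller and rule C otherwise. Then there are at most $K/6$ cuts. For $K\ge6$, the budget allows $\lfloor(K-1)/2\rfloor\ge K/3$ rounds, so at least $K/6$ are accepted.

For $K\ge K_0(M)$ we have $w\le1/(8M)$ and $\theta\le w^{1/4}$. The error is therefore at most $w^{K/24}$. Finally, for large $K$, $\ln(1/w)$ is at least an absolute multiple of $K/\ell+\ln K$. ∎

## 5. Lower Bounds

Both constructions hide a string of signs $\sigma_1,\dots,\sigma_T$ that serve as digits of $\lambda^*$. To pass level $j$, a subproblem must put its multiplier on the correct side of a threshold $m_j$. The correct side is determined by $\sigma_j$, which becomes visible only once level $j-1$ has been passed.

### 5.1. A polyhedron that selects a multiplier

Given an integer $T_0\ge1$, put
$$d=\min\{\ell,T_0\},\qquad a=\lceil T_0/d\rceil,\qquad T=ad,\qquad\omega=d^{-1/2}4^{-a}.$$
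Then
$$T_0\le T\le2T_0,\qquad\ln(1/\omega)\le\tfrac12\ln T_0+(1+T_0/\ell)\ln4. \tag{5.1}$$
Write each $j\in\{1,\dots,T\}$ as $j=(k-1)d+i$ with $1\le i\le d$. For $\sigma\in\{\pm1\}^T$, set
$$i(j)=i,\qquad\sigma_{ik}=\sigma_j,\qquad m_j=d^{-1/2}\sum_{1\le k'<k}4^{-k'}\sigma_{ik'}.$$
The number $m_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$, and $|m_j|\le\frac13$.

Let $g$ consist of $g_0=(g_{10},\dots,g_{\ell0})$ and the variables $g_{ik}$ for $i\le d$ and $1\le k\le a$. For $\beta>0$, let $G$ be the polyhedron
$$\|g\|_\infty\le1,\qquad\pm\tfrac12g_{i,k-1}-g_{ik}\le\tfrac12\beta8^{-k}\quad(i\le d,\ 1\le k\le a). \tag{5.2}$$
It contains $0$. Define a cost vector by $q_{i0}=0$ and $q_{ik}=d^{-1/2}2^{-k}$ for $k\ge1$. Neither $G$ nor $q$ depends on $\sigma$.

**Lemma 5.1.** *Let $\beta\le\omega/2$. For every $\sigma$ there are $g^*\in G$ and $\lambda^*\in\mathbb R^\ell$ such that:*

1. *$\|g^*\|\le\beta/\omega$, $\|\lambda^*\|\le\frac12$, and $\sigma_j(\lambda^*_{i(j)}-m_j)\ge\omega/2$ for every $j$.*
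2. *$g^*$ is a KKT point of $\frac12\|g\|^2+q^\top g+\lambda^{*\top}g_0$ on $G$. Exactly one inequality of each pair in (5.2) is active, and no bound is. The active rows are independent and have positive multipliers.*
3. *For every $v$ there is $\xi$, annihilated by the active rows, with $\xi_0=v$ and $\|\xi\|\le2\|v\|$.*

*Proof.* For $i>d$, take $g^*_{i0}=\lambda_i^*=0$. For $i\le d$, choose signs $\tau_{ik}$ with $\tau_{i1}\cdots\tau_{ik}=-\sigma_{ik}$, and set
$$g^*_{ia}=0,\qquad g^*_{i,k-1}=\tau_{ik}(2g^*_{ik}+\beta8^{-k}).$$
Downward induction gives $|g^*_{ik}|\le\beta8^{-k}/4$. The last bracket is thus positive, and only the inequality with sign $\tau_{ik}$ is active. The active rows are triangular, hence independent. Also $\|g^*\|\le\sqrt d\,\beta\le\beta/\omega$.

With $\mu_{i,a+1}=0$, the stationarity equations are
$$\mu_{ik}=q_{ik}+g^*_{ik}+\tfrac12\tau_{i,k+1}\mu_{i,k+1},\qquad\lambda_i^*=-g^*_{i0}-\tfrac12\tau_{i1}\mu_{i1}.$$
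We use them to define $\mu$ and $\lambda^*$. Summing geometric series gives $\mu_{ik}\ge\frac23q_{ik}-\beta/3>0$ and
$$\Big|\lambda_i^*-d^{-1/2}\sum_{k=1}^a4^{-k}\sigma_{ik}\Big|\le\beta/3\le\omega/6.$$
Hence $\|\lambda^*\|\le\frac13+\frac1{24}$, and $\sigma_j(\lambda_i^*-m_j)\ge\frac23d^{-1/2}4^{-k}-\omega/6\ge\omega/2$. For part 3, take $\xi_{ik}=\frac12\tau_{ik}\xi_{i,k-1}$. ∎

### 5.2. Lower bound for randomized methods

**Theorem 5.2.** *Let $K\ge1$ and $0<r\le1$. For every $\Gamma$-admissible randomized method with $K$ calls, there is a regular problem with $\|x^*\|\le r$ on which, with probability at least $\frac12$, the error is at least*
$$r\exp\big(-C(K^2/\ell+K\ln(\Lambda\Gamma K))\big). \tag{5.3}$$
*Here $C$ is absolute. The problem has $\mathcal C^\infty$ data and $O(\ell+K)$ variables and inequalities. The matrix in (LICQ) has smallest singular value at least $\frac13$.*

We describe the problems and prove three lemmas before proving the theorem.

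Fix a smooth radial cutoff $\chi$ that equals $1$ on $\mathcal B_{1/2}(0)$ and $0$ outside $\mathcal B_1(0)$. There is an absolute $C_0\ge1$ that bounds the Hessians of $\chi(u)$ and of $\chi(u)\,v^\top u$ for all unit $v$. Take $T_0=4(K+1)$ and
$$Q=4C_0\Lambda\sqrt\Gamma,\quad\eta=\frac{\omega^2}{400\Lambda Q},\quad r_j=r\eta^j,\quad\kappa_j=\frac{r_{j-1}}Q,\quad\delta_j=\frac{\omega\kappa_j}4,\quad\beta=\frac{\omega r_T^2}Q.$$

The variables are $x=(g,t_1^+,t_1^-,\dots,t_T^+,t_T^-)$, and $\Omega=G\times[0,1]^{2T}$. Let $z_0=0$, and obtain $z_j$ from $z_{j-1}$ by setting the coordinate $t_j^{\sigma_j}$ to $\delta_j$. Put $B_j=\mathcal B_{r_j}(z_j)$ and $\chi_j(x)=\chi((x-z_j)/r_j)$. Since $\delta_j+r_j\le\kappa_j$ and $Q\ge8$,
$$B_j\subseteq\mathcal B_{r_{j-1}/8}(z_{j-1}). \tag{5.4}$$
With $g^*$ from Lemma 5.1, define
$$\begin{aligned}
f(x)&=\tfrac12\|x\|^2+q^\top g-\sum_{j=1}^T\chi_{j-1}(x)\big[\delta_j(t_j^++t_j^-)+m_j\kappa_j\sigma_jt_j^{-\sigma_j}\big],\\
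h(x)&=g_0+\sum_{j=1}^T\chi_{j-1}(x)\,\kappa_j\sigma_jt_j^{-\sigma_j}\,\mathbf e_{i(j)}-\chi_T(x)\,g_0^*.
\end{aligned}$$
*Truncation $j$* keeps the first $j$ summands of each sum and drops the term with $\chi_T$. It depends only on $\sigma_1,\dots,\sigma_j$, and it agrees with $(f,h)$ outside $B_j$.

**Lemma 5.3.** *All truncations satisfy (R1). The full problem is regular, its solution satisfies $\|x^*-z_j\|\le r_j/8$ for $0\le j\le T$, and its (LICQ) matrix has smallest singular value at least $\frac13$.*

*Proof.* In $\mathcal L(\cdot,\lambda)$, summand $j$ is $\chi_{j-1}$ times a linear form that vanishes at $z_{j-1}$ and has norm at most $2\Lambda\kappa_j$. Its Hessian is bounded by $2C_0\Lambda/Q\le\frac12$. The Hessian of the last term is bounded by $C_0\Lambda\|g^*\|/r_T^2\le\frac14$. By (5.4), these Hessians are supported in disjoint shells. This proves (R1).

Let $x^*=z_T+(g^*,0)$. The distance bounds follow from $\|g^*\|\le r_T/8$ and (5.4). Near $x^*$ every cutoff equals $1$, and $h(x^*)=0$. The partial derivative of $\mathcal L(\cdot,\lambda^*)$ at $x^*$ in the free variable $t_j^{\sigma_j}$ is $0$. In the variable $t_j^{-\sigma_j}$, which is at its lower bound, it is
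$$-\delta_j+\kappa_j\sigma_j(\lambda^*_{i(j)}-m_j)\ge\delta_j>0.$$
Together with Lemma 5.1, this proves the KKT conditions, (SCS), and (R2).

Restrict the (LICQ) matrix to the columns $g$ and $t_j^{-\sigma_j}$. Up to row signs, it is the identity plus a matrix of norm at most $\frac12+\sum_j\kappa_j\le\frac12+\frac17$. This gives the singular value bound. ∎

**Lemma 5.4.** *Fix a call, with reply $y$, and let $0\le j\le T$. Whether $y\in B_j$ depends only on $\sigma_1,\dots,\sigma_j$. It holds exactly when the reply for truncation $j$ lies in $B_j$. If $y\notin B_j$, the whole reply depends only on $\sigma_1,\dots,\sigma_j$.*

*Proof.* The subproblems for the full problem and for truncation $j$ are strongly convex, and their data agree outside the closed set $B_j$. If either minimizer lies outside $B_j$, it is a local, hence global, minimizer of the other. The data agree near that point. ∎

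The next lemma shows that one subproblem cannot pass a level for both values of its sign.

**Lemma 5.5.** *Fix $\sigma_1,\dots,\sigma_{j-1}$ and a call with $p\kappa_j^2\le\frac1{16}$. Then $y\in B_j$ for at most one value of $\sigma_j$.*

*Proof.* Let superscripts $\pm$ refer to truncation $j$ with $\sigma_j=\pm1$. By Lemma 5.4, it suffices to rule out $y^+\in B_j^+$ together with $y^-\in B_j^-$.

Suppose both hold. The two points lie in $\mathcal B_{r_{j-1}/2}(z_{j-1})$. On that ball, $h^\pm$ and $f^\pm-\frac12\|x\|^2$ are affine, and
$$h^+-h^-=H:=\kappa_j(t_j^++t_j^-)\mathbf e_{i(j)},\qquad f^+-f^-=-m_j\mathbf e_{i(j)}^\top H.$$
The sum $t_j^++t_j^-$ equals $\delta_j$ at the centers of both $B_j^+$ and $B_j^-$. Writing $H^\pm=H(y^\pm)$, we therefore have
$$\|H^+-H^-\|\le2\sqrt2\,\kappa_jr_j,\qquad\|H^\pm\|\le2\kappa_j\delta_j,\qquad\|y^+-y^-\|\ge\delta_j.$$

Let $(\bar y,\bar v)$ be the midpoint of $(y^+,h^+(y^+))$ and $(y^-,h^-(y^-))$. Then $h^+(\bar y)=\bar v+H^-/2$ and $h^-(\bar y)=\bar v-H^+/2$. Expanding $\Psi(\bar y,\cdot)$ about $\bar v$ and using joint convexity gives
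$$\sum_\pm\Psi(\bar y,h^\pm(\bar y))\le\sum_\pm\Psi(y^\pm,h^\pm(y^\pm))+\tfrac\Lambda2\|H^+-H^-\|+\tfrac p8\sum_\pm\|H^\pm\|^2.$$
Since $f^\pm$ have Hessian $I$ on the ball,
$$\sum_\pm f^\pm(\bar y)\le\sum_\pm f^\pm(y^\pm)+\tfrac12\|H^+-H^-\|-\tfrac14\|y^+-y^-\|^2.$$
Add these inequalities and use $\Phi^\pm(\bar y)\ge\Phi^\pm(y^\pm)$. As $\kappa_jr_j=\delta_j^2/(25\Lambda)$, the result is
$$\tfrac14\delta_j^2\le\sqrt2(\Lambda+1)\kappa_jr_j+p\kappa_j^2\delta_j^2\le\big(\tfrac3{25}+\tfrac1{16}\big)\delta_j^2,$$
which is false. ∎

*Proof of Theorem 5.2.* Fix the random choices of the method and draw $\sigma$ uniformly. Projecting the output onto $\Omega$ does not increase its error, so we treat the output as an additional evaluation $y_{K+1}$.

Let $J_k$ be the least $j\in\{0,\dots,T\}$ for which $B_j$ contains none of $y_1,\dots,y_k$. Put $J_k=T+1$ if there is no such $j$. Thus $J_0=0$, and $J_k$ is nondecreasing in $k$. By induction on $k$ and Lemma 5.4, for $j\le T$ the event $J_k=j$ is determined by $\sigma_1,\dots,\sigma_j$. On that event, so are the first $k$ replies.

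Condition on signs $\sigma_1,\dots,\sigma_J$ for which $J_{k-1}=J\le T$. The $k$th call is then fixed. Lemma 5.3 gives $e_k\ge r_J/2$, so (2.2) yields
$$p_k\kappa_j^2\le4\Gamma/Q^2\le\tfrac1{16}\qquad\text{for all }j>J.$$
The balls are nested, so Lemmas 5.4 and 5.5 show that $y_k\in B_{J+s}$ has conditional probability at most $2^{-s}$. Hence $\mathbb E[J_k-J_{k-1}]\le\sum_{s\ge0}2^{-s}=2$.

It follows that $\mathbb EJ_{K+1}\le2(K+1)\le T/2$. By Markov's inequality, the output lies outside $B_T$ with probability at least $\frac12$. Its error is then at least $r\eta^T/2$, which has the form (5.3) by (5.1). Averaging over the random choices of the method gives a single $\sigma$ with the required property. ∎

### 5.3. Lower bound for quadratic data

The preceding problems have large third derivatives. For first-order methods such as NPASA, the obstruction persists when all third derivatives vanish.

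**Theorem 5.6.** *Let $K\ge1$ and $0<r\le1$. For every deterministic first-order $\Gamma$-admissible method with $K$ calls, there is a regular problem with quadratic $f$ and $h$, with $O(\ell+K^2)$ variables and inequalities and $\|x^*\|\le r$, on which the error is at least (5.3).*

*Proof.* Take $T_0=K+1$. Treat calls $K+1,\dots,T$ as evaluations at the projected output. Put
$$\kappa=\frac1{16\Lambda},\qquad\eta=\frac{\omega^2}{256\Lambda\Gamma},\qquad\delta_j=r\eta^j,\qquad\beta=\omega\kappa\eta\delta_T^2.$$
The variables are $x=(g,s_1,\dots,s_T)$ with $s_j\in\mathbb R^{9T}$. The set $\Omega$ is defined by $g\in G$, $s_j\ge0$, and $\mathbf 1^\top s_j\le\delta_j$.

We will choose signs $\sigma_j$, numbers $|\gamma_j|\le\Lambda$, indices $k_j$, and vectors $u_j$ with
$$(u_j)_{k_j}=1,\qquad\|u_j-\mathbf e_{k_j}\|^2\le\tfrac18. \tag{5.5}$$
Write $\varphi_0\equiv\delta_0$ and $\varphi_j(x)=u_j^\top s_j$, so that $|\varphi_j|\le\delta_j$ on $\Omega$. The problem will be
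$$\begin{aligned}
f&=\tfrac12\|x\|^2+q^\top g+\kappa\sum_{j=1}^T\sigma_j\gamma_j\varphi_{j-1}\varphi_j,\\
h&=g_0+\kappa\sum_{j=1}^T\sigma_j(\eta\varphi_{j-1}^2-\varphi_{j-1}\varphi_j)\,\mathbf e_{i(j)}-g_0^*\,\varphi_T^2/\delta_T^2.
\end{aligned} \tag{5.6}$$
The forms $\varphi_j$ act on different blocks, $\|u_j\|^2\le\frac98$, and $\|g^*\|\le\kappa\eta\delta_T^2$. Hence
$$\|\nabla^2_{xx}\mathcal L-I\|\le\tfrac98(2\eta+4)\kappa\Lambda<\tfrac12 .$$
The same bound holds when any of the terms involving $\varphi$ are omitted. So (R1) holds throughout the construction.

*Choice of $\sigma_j$ and $\gamma_j$.* Before call $j$, the current data contain the summands with index below $j$. Assume for now that the call has curvature at most $p=4\Gamma/\delta_{j-1}^2$.

Add $\pm\kappa\eta\varphi_{j-1}^2\mathbf e_{i(j)}$ to the current $h$, obtaining $h^\pm$. Let $\Phi^\pm$ be the subproblem objectives, $y^\pm$ their minimizers, and $\lambda^\pm=\nabla_v\Psi(y^\pm,h^\pm(y^\pm))$. On $\Omega$ we have $\|h^+-h^-\|\le E:=2\kappa\eta\delta_{j-1}^2$. Thus $|\Phi^+-\Phi^-|\le\Lambda E$ on $X$, and $\Phi^+(y^-)-\Phi^+(y^+)\le2\Lambda E$. Comparing both multipliers with $\nabla_v\Psi(y^-,h^+(y^-))$ and using Lemma 2.3, we get
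$$\|\lambda^+-\lambda^-\|\le\sqrt{4\Lambda pE}+pE\le\omega/2,$$
because $pE=\omega^2/(512\Lambda^2)$.

If $\lambda^+_{i(j)}\le m_j+\omega/4$, choose $\sigma_j=1$. Otherwise $\lambda^-_{i(j)}\ge m_j-\omega/4$, and we choose $\sigma_j=-1$. Set $y_j=y^{\sigma_j}$ and $\gamma_j=\lambda^{\sigma_j}_{i(j)}$. In both cases
$$\sigma_j(\gamma_j-m_j)\le\omega/4. \tag{5.7}$$

*Choice of $u_j$.* Let $P$ be the orthogonal projection onto the span of the $s_j$-blocks of $y_1,\dots,y_j$. Its trace is at most $T$, so some index $k_j$ has $\alpha:=\|P\mathbf e_{k_j}\|^2\le\frac19$. The vector $u_j=(I-P)\mathbf e_{k_j}/(1-\alpha)$ satisfies (5.5), and
$$\varphi_j(y_1)=\dots=\varphi_j(y_j)=0. \tag{5.8}$$

Now add the terms in $\varphi_{j-1}\varphi_j$. They vanish at $y_j$. By the choice of $\gamma_j$, they cancel in $\mathcal L(\cdot,\lambda^{\sigma_j})$. Condition (2.3) is therefore unchanged, and $y_j$ is still the minimizer. We reply with the current data at $y_j$.

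By (5.8), every term added later vanishes together with its gradient at $y_j$. By (2.3), this reply is then correct for the final problem (5.6).

*The solution.* Let $x^*$ have $g=g^*$ and $s_j=\delta_j\mathbf e_{k_j}$. Then $\varphi_j(x^*)=\delta_j$, so $h(x^*)=0$. Also $\|x^*\|\le r$.

The gradient of $\mathcal L(\cdot,\lambda^*)$ at $x^*$ in block $j$ is $\delta_j\mathbf e_{k_j}-\pi_ju_j$ for a scalar $\pi_j$. Summand $j$ contributes $\kappa\sigma_j(\lambda^*_{i(j)}-\gamma_j)\delta_{j-1}$ to $\pi_j$. By Lemma 5.1 and (5.7), this is at least $\kappa\omega\delta_{j-1}/4\ge4\delta_j$. The next summand, or the last term of $h$ when $j=T$, contributes at most $\kappa\eta(\Lambda+2)\delta_j\le\delta_j$ in absolute value. Hence $\pi_j\ge3\delta_j$.

Component $k_j$ of this gradient is thus at most $-\frac23\pi_j$, while all others are at least $-\frac12\pi_j$. So the vertex $\delta_j\mathbf e_{k_j}$ satisfies the KKT conditions on its simplex with positive multipliers. Lemma 5.1 handles the variables $g$ and gives (R2). The active linear rows are independent, so (R2) implies (LICQ). The problem is regular.

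*The curvature assumption and the error.* Suppose call $j$ were the first to exceed $4\Gamma/\delta_{j-1}^2$. Complete the construction as if calls $j,\dots,T$ were evaluations at $0$. On the resulting problem the method makes the same first $j$ calls. But $e_j\ge\delta_{j-1}/2$ by (5.8), contradicting (2.2).

Finally, $\varphi_T$ vanishes at the projected output and equals $\delta_T$ at $x^*$. The error is at least $r\eta^T/2$, and (5.1) gives (5.3). ∎

## 6. The Optimal Rate and Its Consequences for NPASA

We can now state the main result.

**Theorem 6.1 (Optimal Uniform Rate).** *There are positive $c$, $C$, and $K_0$, depending only on $M$ and $\Lambda$, such that the following hold for all $\ell\ge1$, $\Gamma\ge1$, and $K\ge K_0$, where*
$$R=K^2/\ell+K\ln(\Gamma K).$$

1. *A deterministic first-order $\Gamma$-admissible method with $K$ calls has error at most $\exp(-cR)$ on every problem in $\mathcal P_\ell$.*
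2. *Every randomized $\Gamma$-admissible method with $K$ calls has error at least $\exp(-CR)$, with probability at least $\frac12$, on some regular problem.*
3. *If the method is deterministic and first order, that problem can be taken with quadratic $f$ and $h$.*

*Proof.* Parts 2 and 3 are Theorems 5.2 and 5.6 with $r=1$. For part 1, Theorem 4.3 suffices if $\Gamma\le K$.

If $\Gamma>K\ge4$, consider also the calls of Lemma 2.4 with $p_k=\Gamma(\Gamma/2)^{k-1}$. By induction $e_k^2\le(2/\Gamma)^{k-1}$, so they are admissible. Their final error is at most $(2/\Gamma)^{K/2}\le\Gamma^{-K/4}$. Use whichever of the two methods has the better guarantee. ∎

Solving $R\asymp\ln(1/\varepsilon)$ for $K$, with $M$, $\Lambda$, and $\Gamma$ fixed, gives the complexity stated in the abstract, uniformly in $\ell$.

To relate this to NPASA, note that its two nonlinear subproblems have the form
$$\min\{f(x)+\nu^\top h(x)+\varrho\|h(x)-v_0\|^2:x\in X\},$$
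with $X\subseteq\Omega$ polyhedral and $\varrho>0$. Truncating the penalty gives the call
$$\Psi(x,v)=\max_{\|\lambda\|\le\Lambda}\big\{\lambda^\top(v-v_0)-\|\lambda-\nu\|^2/(4\varrho)\big\},\qquad x\in X,$$
of curvature $2\varrho$. By (2.3), a stationary point $y$ of the original subproblem is the reply to this call whenever its multiplier estimate $\nu+2\varrho(h(y)-v_0)$ has norm at most $\Lambda$. All other operations of NPASA need only evaluations in $\Omega$.

The lower bounds therefore cover NPASA, with any multiplier estimates and branching rules, provided its penalties are truncated in this way and obey (2.2). The phase one penalty update in [2] has no cap, and we say nothing about runs that exceed (2.2).

In particular, such a method cannot satisfy an estimate $\|x_1-x^*\|\le c\|x_0-x^*\|^s$ with $s>1$, using a bounded number of calls, with one constant and one radius for all regular problems. This follows by fixing $K$ and letting $r\to0$ in Theorem 5.2.

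There is no conflict with local theory. On each regular problem, Robinson's method converges R-quadratically from close enough to the primal-dual solution [12]. In our examples the inactive inequalities of (5.2) are almost active, which (LICQ) does not detect.

We have used no result of [2], and one of them needs care. Lemma 4.5 there asserts that the multiplier estimate with regularization parameter $\gamma>0$ is exact at a KKT point. For $f(x)=h(x)=x$, that estimate is $-1/(1+\gamma)$, whereas the multiplier is $-1$.

## 7. Conclusion

For strongly convex Lagrangians and admissible subproblems, we have determined the worst-case number of subproblems up to a constant factor, for every number of nonlinear constraints. With a fixed number of them, the guaranteed number of correct digits grows quadratically with the number of subproblems, and no faster, even on regular problems. The hard problems depend on the number of calls, and their dimension grows with it. The optimal rate in a fixed dimension and the best constant in the exponent remain open.

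## Appendix A. Proof of Lemma 2.3

For $x,x'\in X$ and $t\in[0,1]$, put $x_t=(1-t)x+tx'$ and $v_t=(1-t)h(x)+th(x')$. The slope bound gives $\lambda$ with $\|\lambda\|\le\Lambda$ such that
$$\Psi(x_t,h(x_t))\le\Psi(x_t,v_t)+\lambda^\top(h(x_t)-v_t).$$
Convexity of $\Psi$ and (A1) then yield
$$\Phi(x_t)\le(1-t)\Phi(x)+t\Phi(x')-\tfrac14t(1-t)\|x-x'\|^2.$$
Since $\Phi$ is also proper and lower semicontinuous, it has a unique minimizer $y$.

For $x\in X$ and $t\downarrow0$, convexity and the slope bound give
$$0\le\Phi(y+t(x-y))-\Phi(y)\le t\big[\nabla f(y)(x-y)+\Psi(x,h_y(x))-\Psi(y,h(y))\big]+o(t).$$
Thus $y$ minimizes the convex function $x\mapsto\nabla f(y)x+\Psi(x,h_y(x))$. The graph of the affine map $h_y$ meets the relative interior of $X\times\mathbb R^\ell$, so the subdifferential chain rule [13, Theorem 23.9] applies. The $v$-part of any subgradient of $\Psi$ at $(y,h(y))$ is $\lambda(y)$. This proves (2.3).

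Conversely, suppose (2.3) holds, and take $p>0$; the case $p=0$ follows by a limit. For $x\in X$, put $\Delta=\lambda(x)-\lambda(y)$. Smoothness in $v$ gives
$$\Psi(x,h(x)-\Delta/p)\le\Psi(x,h(x))-\lambda(x)^\top\Delta/p+\|\Delta\|^2/(2p).$$
Bound the left side from below with the subgradient (2.3). The result is
$$\Phi(x)-\Phi(y)\ge\mathcal L(x,\lambda(y))-\mathcal L(y,\lambda(y))-\nabla_x\mathcal L(y,\lambda(y))(x-y)+\frac{\|\Delta\|^2}{2p}\ge\frac{\|\Delta\|^2}{2p},$$
where the last step uses (A1). Hence $y$ is the minimizer, and the stated inequality holds. ∎
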